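# A sharp gain limit for topology-independent four-stage control of DC microgrids with unactuated buses

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how much gain the four-stage distributed controller of Malan et al. can use if it must stabilise DC microgrids of every size, topology and actuation pattern. We consider leaky PI controllers, fixed graphs and arbitrary constant voltage references, and study the local stability of equilibria in a given operating range in which the generators supply power. The load slopes are at least $c$ at actuated buses and at least $\varepsilon c$ at unactuated buses. As $\varepsilon\to0$, the limit on the static gain is $\varepsilon^{(2-\sqrt2)/4}/\ln^2(1/\varepsilon)$, up to constant factors. Below this limit, all such equilibria are stable. Above it, every tuning is destabilised by a very large microgrid with resistive loads whose electrical and communication graphs are trees of degree at most three. A uniform passivity margin at the unactuated buses is therefore necessary, although certificates of the original dissipativity type stop at the smaller order $\sqrt\varepsilon$. With an averaging stage that requires initialisation, the sharp limit becomes $1/\ln(1/\varepsilon)$.

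**Index Terms**—DC microgrids, distributed control, fundamental limits, passivity, power sharing.

## I. Introduction

A microgrid controller is most useful if it can be tuned once and left unchanged as the network grows. Passivity is the usual route to such a design, since it replaces conditions on the network by conditions on its components.

Malan, Jané-Soneira, Strehle and Hohmann [1] take this route for DC microgrids in which only some buses have an active distributed generation unit (DGU). Their controller weights the voltage errors of all buses and passes them through a dynamic distributed averaging (DDA) stage, leaky proportional-integral (PI) controllers and a second DDA stage. Their analysis asks for strictly passive loads at the unactuated buses, but not for any particular margin. Their ten-bus simulation remains stable without strictness. This raises the question of how much load passivity a topology-independent guarantee really needs.

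*Literature Review:* The controller in [1] combines the estimator of [2] with leaky integrators as in [3]. Stability conditions for other consensus-based controllers are given in [4], [5], and a decentralised passivity test in [6]. Buses without a power source are treated in [7] through decentralised controllers and a matrix inequality for each cluster. On the negative side, high-order consensus can lose stability as the network grows [8], and the stability of distributed dispatch can depend on the communication weights [9]. We know of no published result on how the gain must scale with the passivity of unactuated loads.

Our tools come from the $L^p$ theory of Markov generators. The sector angle $\arcsin|1-2/p|$ is due to Liskevich and Perelmuter [10], following earlier work of Bakry. Carbonaro and Dragičević [11] prove an optimal functional calculus with this angle. Their result on powers of a generator, applied to its square, already singles out the exponent $p=4+2\sqrt2$ that appears below. Our example borrows the idea that exponential volume growth produces parabolic $L^p$ spectra [12]. We show that this exponent governs the stability of finite microgrids, and we find the exact logarithmic correction.

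*Main Contribution:* Let $K$ be the static gain of the leaky PI controllers, let $\varepsilon$ be the relative passivity margin of the unactuated loads, and set
$$\theta:=\frac{2-\sqrt2}{4}=\frac1{4+2\sqrt2}\approx0.146 .$$
For small $\varepsilon$, fixed topologies and the equilibria admitted in Section III, the contributions are:

1. A proof of local exponential stability on all networks if $K$ is at most a constant times $\varepsilon^\theta/\ln^2(1/\varepsilon)$.
2. An unstable radial microgrid with resistive loads for every $K$ above a larger constant times the same expression. The voltage reference is chosen to place the equilibrium in the operating range.
3. A proof that dissipativity certificates of the type used in [1] require $K=O(\sqrt\varepsilon)$.
4. Matching bounds of order $1/\ln(1/\varepsilon)$ when the DDA stages are exchanged for an estimator of the type in [13].

Contribution 2 also shows that the stability theorem in the arXiv version of [1] needs a further hypothesis (Remark 2).

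*Paper Organisation:* Section II recalls the sector property of Laplacians, and Section III states the model and the problem. In Section IV, we bound the $\ell^p$ gains of the subsystems. The unstable microgrid is constructed in Section V. Section VI combines these results into the gain limit, and Section VII concludes. Two longer proofs are placed in Appendix A.

*Notation and Preliminaries:* The imaginary unit is $\mathrm j$, and $\mathbb 1$ is the vector of ones. The $\ell^p$ norm on $\mathbb C^N$ and its induced matrix norm are written $\|\cdot\|_p$. Hats mark equilibrium values and tildes mark deviations from them. Graphs are finite, undirected and positively weighted. Theorem numbers for [1] refer to its arXiv version, which is the only version examined here.

## II. Sector Preliminaries

We first recall the property of Laplacians that takes the place of passivity. For $p\ge2$, define
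$$\phi_p:=\arcsin(1-2/p),\qquad \Sigma_p:=\{\rho e^{\mathrm j\phi}:\rho\ge0,\ |\phi|\le\phi_p\}.$$
Write $x^{\langle p\rangle}:=\bar x|x|^{p-2}$ for scalars and $[y,x]_p:=\sum_ky_kx_k^{\langle p\rangle}$ for vectors. Hölder's inequality gives $|[y,x]_p|\le\|y\|_p\|x\|_p^{p-1}$.

**Proposition 1** (Laplacian sector, cf. [10]). *For all $a,b\in\mathbb C$,*
$$(a-b)\big(a^{\langle p\rangle}-b^{\langle p\rangle}\big)\in\Sigma_p .\tag{1}$$
*Consequently, every graph Laplacian $\mathcal L$ satisfies $\|(\mathcal L-zI)^{-1}\|_p\le1/\operatorname{dist}(z,\Sigma_p)$ for $z\notin\Sigma_p$.*

*Proof.* Let $x=b+t(a-b)$ and write $(a-b)\bar x/|x|=X+\mathrm jY$. For $x\neq0$,
$$(a-b)\tfrac{\mathrm d}{\mathrm dt}x^{\langle p\rangle}=|x|^{p-2}\big((p-1)X^2+Y^2+\mathrm j(p-2)XY\big).$$
This lies in the convex cone $\Sigma_p$, since $\tan\phi_p=(p-2)/(2\sqrt{p-1})$. Integration over $t\in[0,1]$ gives (1). Summing (1) over the edges gives $[\mathcal Lx,x]_p\in\Sigma_p$. For $\|x\|_p=1$, we thus have $\|(\mathcal L-zI)x\|_p\ge|[\mathcal Lx,x]_p-z|\ge\operatorname{dist}(z,\Sigma_p)$. ∎

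## III. Problem Description

Sections III-A and III-B restate the microgrid and the controller of [1]. Section III-C specifies the equilibria that a single tuning should stabilise.

### A. DC Network

The $N$ buses form a connected electrical graph with incidence matrix $E$. Bus $k$ is actuated if $\alpha_k=1$ and unactuated if $\alpha_k=0$, and at least one bus is actuated. The voltages and line currents obey
$$C_k\dot v_k=\alpha_ki_k-I_{\mathrm L,k}(v_k)-(Ei_{\mathrm t})_k,\qquad L_{kl}\dot i_{\mathrm t,kl}=-R_{kl}i_{\mathrm t,kl}+(E^Tv)_{kl},$$
where $I_{\mathrm L,k}$ is a static load. Each DGU tracks a power setpoint $u_k$ according to
$$\dot e_k=u_k-v_ki_k,\qquad L_{\mathrm d}\dot i_k=k_{\mathrm d}^P(u_k-v_ki_k)+k_{\mathrm d}^Ie_k-R_{\mathrm d}i_k-v_k+v_{\mathrm{Ref}} .$$
Here $R_{\mathrm d}$ includes the injected damping. All circuit parameters and gains in this paper are positive.

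### B. Control Structure

Let $\mathcal L$ be the Laplacian of a connected communication graph on the buses. Stage 1 forms the errors $h(v_{\mathrm{Ref}}-v_k)$, where $h\in C^1$ and $0<\underline h\le h'\le\overline h$. Stages 2 and 4 are copies of the DDA
$$\dot x=\gamma(y-x)-k_{\mathrm a}^P\mathcal Lx+k_{\mathrm a}^I\mathcal Lz,\qquad\dot z=-k_{\mathrm a}^I\mathcal Lx,\tag{2}$$
with input $y$ and output $x$. Stage 3 applies the leaky PI controller
$$F(s)=k_{\mathrm c}^P+\frac{k_{\mathrm c}^I}{s+\zeta},\qquad\zeta>0,\qquad K:=F(0),$$
at each bus. The output of Stage 4 is $u$. In equilibrium, all setpoints equal
$$\hat u=\frac KN\sum_kh(v_{\mathrm{Ref}}-\hat v_k).\tag{3}$$
A small regulation error thus requires a large $K$.

We also consider replacing (2) in both stages by
$$\dot x=\gamma(y-x)-k_{\mathrm a}^P\mathcal Lx+z,\qquad\dot z=-\gamma k_{\mathrm a}^P\mathcal Lx,\tag{4}$$
which is the estimator of [13] without the input derivative. We set $r=2$ for (2) and $r=1$ for (4), so that $r$ counts the Laplacians in the integral loop.

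Both estimators conserve $\mathbb 1^Tz$, and we restrict the state space to $\mathbb 1^Tz=0$. For (2), this only removes a decoupled constant. For (4), it is an initialisation requirement.

### C. Control Problem

Fix positive constants $c$, $\underline C$, $\tau$, $\underline v<\overline v$ and $\overline i>c\underline v$. The following assumption holds throughout.

**Assumption 1** (Component bounds). All buses have $C_k\ge\underline C$, all lines have $L_{kl}\le\tau R_{kl}$, and $k_{\mathrm d}^P(R_{\mathrm d}+\underline vk_{\mathrm d}^P)\ge L_{\mathrm d}k_{\mathrm d}^I$.

The DGU parameters simulated in [1] satisfy the last inequality by a wide margin.

**Definition 2** (Admissible equilibria). Let $0<\varepsilon\le1$. Consider a closed loop as above, with any size, graphs, actuation pattern and constant $v_{\mathrm{Ref}}$. An equilibrium is *$\varepsilon$-admissible* if

- $\hat v_k\in[\underline v,\overline v]$ at all buses and $\hat i_k\in[0,\overline i]$ at all DGUs;
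- each load is $C^1$ near $\hat v_k$, with slope $c_k:=I_{\mathrm L,k}'(\hat v_k)$ at least $c$ if the bus is actuated and at least $\varepsilon c$ otherwise.

The product $\varepsilon c$ corresponds to the load passivity index $\rho_{\mathrm L}$ of [1]. The reference is left free because it is the means by which [1, Remark 9] compensates for the leak. For small $K$, the required shift is large.

**Objective 1** (Topology-independent gain limit). Find the gains $K$ for which every $\varepsilon$-admissible equilibrium is locally exponentially stable.

For the example, we further fix any line resistance $R^\circ$ and any operating point with $\underline v<v^\circ\le\overline v$ and $cv^\circ<i^\circ\le\overline i$. The *fixed data* comprise the constants of this subsection, the function $h$, and the DGU and DDA parameters. Unless stated otherwise, constants in $O(\cdot)$ depend only on the fixed data.

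## IV. Subsystem Gain Analysis

We now linearise at an $\varepsilon$-admissible equilibrium. Section IV-A shows that the bound on the microgrid gain improves as $p$ grows. Section IV-B shows that the DDA limits how far $p$ can be raised. Throughout this section, $\operatorname{Re}s\ge0$.

### A. DC Microgrid Gain

A linearised DGU satisfies $\tilde i_k=T_k\tilde u_k-Y_k\tilde v_k$, where
$$T_k=\frac{k_{\mathrm d}^Ps+k_{\mathrm d}^I}{\chi_k},\qquad Y_k=\frac s{\chi_k}+\hat i_kT_k,\qquad\chi_k=L_{\mathrm d}s^2+(R_{\mathrm d}+\hat v_kk_{\mathrm d}^P)s+\hat v_kk_{\mathrm d}^I .$$
The polynomial $\chi_k$ is Hurwitz, and $s/\chi_k$ is the admittance of a series RLC circuit. By Assumption 1,
$$|\chi_k(\mathrm j\omega)|^2\operatorname{Re}T_k(\mathrm j\omega)=\hat v_k(k_{\mathrm d}^I)^2+\omega^2\big(k_{\mathrm d}^P(R_{\mathrm d}+\hat v_kk_{\mathrm d}^P)-L_{\mathrm d}k_{\mathrm d}^I\big)\ge0 .$$
Hence $\operatorname{Re}Y_k(s)\ge0$. As the operating range is compact, there are uniform bounds $|T_k|\le\overline T$ and $|Y_k|\le\overline Y$. The microgrid maps $\tilde u$ to $\tilde v$ through
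$$G=\mathcal Y^{-1}\operatorname{Diag}[\alpha_kT_k],\qquad\mathcal Y=E\operatorname{Diag}\Big[\frac1{R_{kl}+sL_{kl}}\Big]E^T+\operatorname{Diag}[sC_k+c_k+\alpha_kY_k].$$
Since $\operatorname{Re}[\mathcal Yv,v]_2\ge\varepsilon c\|v\|_2^2$, we have $\|\mathcal Y^{-1}\|_2\le1/(\varepsilon c)$. In particular, the linearised microgrid is Hurwitz.

**Proposition 3** (Microgrid gain). *For $p\ge2$,*
$$\|G(s)\|_p\le(\overline T/c)\,\varepsilon^{-1/p}\qquad\text{if }\ \tau|s|\tan\phi_p\le1.\tag{5}$$
*For $s\ne0$, independently of $\varepsilon$,*
$$\|G(s)\|_2^2\le\frac{\overline T^2}{c\,\underline C}\Big(\tau+\frac{2+\overline Y/c}{|s|}\Big).\tag{6}$$

*Proof.* Let $v=Gu$, with actuated part $v_\alpha$ and unactuated part $v_\beta$. Under the condition in (5), each line admittance has an argument of modulus at most $\arctan(\tau|s|)\le\pi/2-\phi_p$. By (1), each line then contributes a nonnegative real part to $[\mathcal Yv,v]_p$. With $X^p:=\|v_\alpha\|_p^p+\varepsilon\|v_\beta\|_p^p$, we obtain
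$$cX^p\le\operatorname{Re}[\mathcal Yv,v]_p\le\overline T\|u\|_p\|v_\alpha\|_p^{p-1}\le\overline T\|u\|_pX^{p-1}.$$
Since $\|v\|_p\le\varepsilon^{-1/p}X$, this proves (5).

For $p=2$, the same estimate gives $S:=|[\mathcal Yv,v]_2|\le\overline T^2\|u\|_2^2/c$. In terms of the line currents,
$$[\mathcal Yv,v]_2=\sum_{kl}(R_{kl}+\bar sL_{kl})|i_{\mathrm t,kl}|^2+\sum_k(sC_k+c_k+\alpha_kY_k)|v_k|^2 .$$
The real part shows that $\sum R_{kl}|i_{\mathrm t,kl}|^2+\sum c_k|v_k|^2\le S$. Solving the identity for the capacitive term then gives $|s|\underline C\|v\|_2^2\le(2+\tau|s|+\overline Y/c)S$, which proves (6). ∎

### B. DDA Gain

Diagonalising $\mathcal L$ shows that both estimators are Hurwitz on $\mathbb 1^Tz=0$. Their transfer matrix satisfies $D(0)=\mathbb 1\mathbb 1^T/N$ and, for $s\neq0$,
$$D(s)=\begin{cases}\gamma s\big(s(s+\gamma)I+k_{\mathrm a}^Ps\mathcal L+(k_{\mathrm a}^I\mathcal L)^2\big)^{-1},&r=2,\\[3pt]\dfrac{\gamma s}{s+\gamma}\big(sI+k_{\mathrm a}^P\mathcal L\big)^{-1},&r=1.\end{cases}$$
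In both cases, $D(s)^{-1}$ is normal and its eigenvalues have real part at least one. Thus $\|D(s)\|_2\le1$.

**Proposition 4** (DDA gain). *For $r=1$ and $p\ge2$, it holds that $\|D(s)\|_p^2\le p/2$. For $r=2$, $2\le p<1/\theta$ and $|s|\le s_0:=\gamma\min\{1,\theta(k_{\mathrm a}^P/k_{\mathrm a}^I)^2\}$,*
$$\|D(s)\|_p\le\frac1{1/p-\theta}.\tag{7}$$

*Proof.* As $\|D(0)\|_p=1$, let $s\ne0$. For $r=1$, Proposition 1 gives $\|D\|_p^2\le1/\cos^2\phi_p=p^2/(4p-4)\le p/2$.

For $r=2$, assume $\operatorname{Im}s\ge0$ by symmetry. Factorise
$$D=\gamma s(k_{\mathrm a}^I)^{-2}(\mathcal L-z_1I)^{-1}(\mathcal L-z_2I)^{-1},$$
where $z_1,z_2\neq0$ solve $(k_{\mathrm a}^Iz)^2=-s\eta$ with $\eta:=\gamma+s+k_{\mathrm a}^Pz$.

Suppose that a root has $|\arg z|<\pi/4$. Then $\operatorname{Re}\eta\ge\gamma$, so $\arg s+\arg\eta$ lies in $(-\pi/2,\pi)$ and must equal $\pi+2\arg z$. This forces $\arg z<0$ and $\arg\eta>0$, and therefore
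$$0<\operatorname{Im}\eta=\operatorname{Im}s-k_{\mathrm a}^P|\operatorname{Im}z|\le\gamma .$$
Hence $\arg\eta\le\pi/4$ and $\arg z\le-\pi/8$. Using $\sin^2(\pi/8)=\theta$ and $k_{\mathrm a}^I|z|\ge\sqrt{\gamma|s|}$, we find
$$|s|>k_{\mathrm a}^P|\operatorname{Im}z|\ge(k_{\mathrm a}^P/k_{\mathrm a}^I)\sqrt{\theta\gamma|s|},$$
which contradicts $|s|\le s_0$.

Both roots therefore have $|\arg z|\ge\pi/4>\phi_p$. Their sum is $-k_{\mathrm a}^Ps/(k_{\mathrm a}^I)^2$, so one of them has $|\arg z|\ge\pi/2$. Their product is $s(s+\gamma)/(k_{\mathrm a}^I)^2$. Proposition 1 now yields
$$\|D\|_p\le\frac\gamma{|s+\gamma|}\cdot\frac{\sqrt2}{\sin(\pi/4-\phi_p)}\le\frac2{\cos\phi_p-\sin\phi_p}.$$
Since $\cos\phi_p\ge1/\sqrt2=1-2\theta$ and $\sin\phi_p=1-2/p$, we obtain (7). ∎

Every block in the linearised loop is Hurwitz or static. A number $s$ with $\operatorname{Re}s\ge0$ is thus a closed-loop eigenvalue if and only if
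$$\det(I+H(s))=0,\qquad H:=FD^2WG,\qquad W:=\operatorname{Diag}[h'(v_{\mathrm{Ref}}-\hat v_k)].\tag{8}$$

## V. Destabilising Microgrid

Having bounded the subsystem gains, we now construct a network that attains these bounds. The electrical network copies the voltage of each DGU to about $1/\varepsilon$ load buses (Section V-A). The communication network amplifies a slow oscillation as it passes from these many buses back to the few DGUs (Section V-B). The two parts are assembled in Section V-C.

### A. Electrical Cell

For small $\varepsilon$, let $n$ be the largest integer of the form $2^m-1$ with
$$n\varepsilon c\le\min\Big\{\frac{1-\underline v/v^\circ}{2R^\circ},\ \frac{i^\circ}{v^\circ}-c\Big\}.\tag{9}$$
Then $n\varepsilon$ lies between two positive constants. A *cell* consists of one actuated bus, joined by a line to the root of a complete binary tree of $n$ unactuated buses. Each tree bus carries a resistor of conductance $\varepsilon c$. All lines have resistance $R^\circ$ and inductance $\tau R^\circ$, and all buses have capacitance $\underline C$.

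In steady state, tree bus $k$ has $\eta_k\le1$ times the DGU voltage. The lines leading to it feed at most $n,n/2,n/4,\dots$ buses, so
$$\eta_k\ge1-2R^\circ n\varepsilon c\ge\underline v/v^\circ .$$
Give the actuated bus a resistor of conductance $i^\circ/v^\circ-\varepsilon c\sum_k\eta_k$, which is at least $c$ by (9). The DGU then supplies $i^\circ$ at the voltage $v^\circ$.

Since $h$ is onto, we can choose $v_{\mathrm{Ref}}$ so that (3) gives $\hat u=v^\circ i^\circ$. Any microgrid made by joining such cells at their actuated buses then has an $\varepsilon$-admissible equilibrium, with no current between the cells.

An isolated cell satisfies $u=(i^\circ/v^\circ)v^2$ in steady state, so its static gain from the setpoint to the DGU voltage is $1/(2i^\circ)$. The gains of $WG(0)$ at the actuated bus and on average over the tree are therefore
$$g_\alpha=\frac{h'(v_{\mathrm{Ref}}-v^\circ)}{2i^\circ},\qquad g_\beta=\frac1{2i^\circ n}\sum_{k\in\text{tree}}\eta_kh'(v_{\mathrm{Ref}}-\eta_kv^\circ).$$
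Both lie between positive constants that depend only on the fixed data.

### B. Communication Chain

After a rescaling of time, the two DDA stages act on slow Laplacian modes through
$$f_\sigma(\lambda):=\Big(\frac\sigma{\sigma+\lambda^r}\Big)^2,$$
as we verify in Appendix A. On a line whose density of agents grows like $e^x$, the associated kernel is
$$\Phi_\sigma(x):=\frac{e^{x/2}}{2\pi}\int_{\mathbb R}f_\sigma\big(\tfrac14+\xi^2\big)e^{\mathrm j\xi x}\,\mathrm d\xi .$$
We parametrise the frequency by $\sigma(w):=-(w(1-w))^r$ and define
$$A(w):=\big(\sigma(w)/\sigma'(w)\big)^2,\qquad w_1:=0,\qquad w_2:=\tfrac12(1-e^{-\mathrm j\pi/4}).$$
For $r=1$, we have $\sigma(w_1)=0$ and $\sigma'(w_1)=-1$. For $r=2$,
$$\operatorname{Re}w_2=\theta,\qquad\sigma(w_2)=-\frac{\mathrm j}8,\qquad\sigma'(w_2)=-\frac1{\sqrt2},\qquad A(w_2)=-\frac1{32}.\tag{10}$$

**Proposition 5** (Kernel growth). *Uniformly for $x\in\mathbb R$ and $w$ in a sufficiently small disc about $w_r$,*
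$$\Phi_{\sigma(w)}(x)=A(w)\,e^{wx}\big(\max\{x,0\}+O(1)\big).$$

*Proof.* The substitution $\omega=\frac12+\mathrm j\xi$ gives
$$\Phi_{\sigma(w)}(x)=\frac{\sigma(w)^2}{2\pi\mathrm j}\int_{\operatorname{Re}\omega=1/2}\frac{e^{\omega x}\,\mathrm d\omega}{(\sigma(\omega)-\sigma(w))^2}.$$
On the contour, $\sigma(\omega)$ is real and at most $-4^{-r}$, so it stays away from $\sigma(w)$. For $x\le0$, the integral is $O(e^{x/2})$. This is $O(|e^{wx}|)$ because $\operatorname{Re}w<\frac12$.

For $x\ge0$, close the contour to the left. The residue at $w$ is
$$\sigma'(w)^{-2}\big(x-\sigma''(w)/\sigma'(w)\big)e^{wx}.$$
The poles come in pairs $\omega$ and $1-\omega$, so no other pole is enclosed if $r=1$. If $r=2$, there is one more double pole $w'$. It satisfies $(1-2w')^2=2+\mathrm j$ at $w=w_2$. On a small closed disc, we thus have $\operatorname{Re}w'<0<\operatorname{Re}w$, and the residue at $w'$ is $O((1+x)|e^{w'x}|)=O(|e^{wx}|)$. ∎

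For $r=2$, the kernel thus grows like $xe^{\theta x}$ at a purely imaginary frequency. To turn this growth into an instability, set
$$(\Lambda,\kappa_\beta):=\begin{cases}\big(\ln n,\ 64\,n^{-\theta}\Lambda^{-2}\big),&r=2,\\ \big(\tfrac12\ln n,\ 2e\,\Lambda^{-1}\big),&r=1,\end{cases}\qquad\kappa_\alpha:=\kappa_\beta\frac{g_\alpha e^\Lambda}{g_\beta\,n}.\tag{11}$$

Given integers $d\geq1$ and $J\ge2d$, let $\Delta:=\Lambda/d$. The *chain* is the path on the levels $a=-J,\dots,J$. Level $a$ has mass $m_a=e^{a\Delta}$, and the edge $(a,a+1)$ has weight $\Delta^{-2}e^{(a+1/2)\Delta}$. With $\mathcal L_0$ the Laplacian of this path, define $L_0:=\operatorname{Diag}[m]^{-1}\mathcal L_0$. Finally, let $M_0$ be the matrix whose only nonzero entries are
$$(M_0)_{a,a}=\kappa_\alpha,\qquad(M_0)_{a+d,a}=\kappa_\beta,\qquad0\le a<d .$$

**Proposition 6** (Unstable chain). *There is an $n_0$, depending only on the fixed data, with the following property. For every $n\ge n_0$, there are $d$ and $J$ such that $\det(I+f_\sigma(L_0)M_0)$ has an isolated zero with $\operatorname{Re}\sigma>0$.*

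The proof is given in Appendix A.

### C. Assembled Microgrid

We realise each level as a large group of buses whose size is proportional to the mass. Each weighted edge becomes a long path of unit-weight links.

**Proposition 7** (Realisation by trees). *Let $n\ge n_0$ and $Kg_\beta\ge2\kappa_\beta$. Then there is a closed loop made of cells whose $\varepsilon$-admissible equilibrium has an eigenvalue with positive real part. Both of its graphs are trees of degree at most three, and all communication weights equal one.*

This proof is also given in Appendix A.

## VI. Interconnected Stability

We now combine Sections IV and V to meet Objective 1 up to a constant factor in Section VI-A. In Section VI-B, we compare the result with the reach of dissipativity certificates.

### A. Sharp Gain Limit

Define
$$\psi_2(\varepsilon):=\frac{\varepsilon^{(2-\sqrt2)/4}}{\ln^2(1/\varepsilon)},\qquad\psi_1(\varepsilon):=\frac1{\ln(1/\varepsilon)} .$$

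**Theorem 8** (Topology-independent gain limit). *Let Assumption 1 hold, and let the controller use the DDA (2) of [1] ($r=2$) or the estimator (4) ($r=1$). There are constants $\varepsilon_0,\Gamma_1,\Gamma_2>0$, depending only on the fixed data, such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and all $k_{\mathrm c}^P,k_{\mathrm c}^I,\zeta>0$.*

1. *If $K\le\Gamma_1\psi_r(\varepsilon)$, every $\varepsilon$-admissible equilibrium is locally exponentially stable.*
2. *If $K\ge\Gamma_2\psi_r(\varepsilon)$, some $\varepsilon$-admissible equilibrium is unstable. It can be chosen with resistive loads, identical lines, all DGUs at $(v^\circ,i^\circ)$, unit communication weights, and electrical and communication trees of degree at most three.*

*Proof.* Take $\varepsilon_0\le e^{-6}$ and write $\ell:=\ln(1/\varepsilon)\ge6$. For the first claim, it suffices by (8) to find, for each $s$ with $\operatorname{Re}s\ge0$, an induced norm in which $\|H(s)\|<1$. Note that $|F(s)|\le K$ and $\|W\|_p\le\overline h$.

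Let $r=2$ and choose $1/p=\theta+2/\ell$. Then $2<p<1/\theta$ and $\tan\phi_p<1$. For $|s|\le\min\{s_0,1/\tau\}$, the bounds (5) and (7) give
$$\|H(s)\|_p\le K\,\frac{\ell^2}4\,\overline h\,\frac{\overline T}c\,e^2\varepsilon^{-\theta}=O\big(K/\psi_2(\varepsilon)\big).$$
For larger $|s|$, (6) and $\|D\|_2\le1$ give $\|H(s)\|_2=O(K)$.

Let $r=1$ and choose $p=\ell$, so that $\varepsilon^{-1/p}=e$ and $\tan\phi_p\le\sqrt\ell$. For $\tau|s|\le\ell^{-1/2}$, (5) and Proposition 4 give $\|H(s)\|_p=O(K\ell)$. For larger $|s|$, (6) gives $\|H(s)\|_2=O(K\ell^{1/4})$.

All four bounds are $O(K/\psi_r(\varepsilon))$, so the first claim holds for a small $\Gamma_1$.

For the second claim, reduce $\varepsilon_0$ so that $n\ge n_0$. Both $n\varepsilon$ and $g_\beta$ lie between positive constants, so (11) gives $2\kappa_\beta/g_\beta\le\Gamma_2\psi_r(\varepsilon)$ for some $\Gamma_2$. Proposition 7 and Lyapunov's indirect method complete the proof. ∎

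Since $\psi_r(\varepsilon)\to0$, Theorem 8 and (3) have the following consequence.

**Corollary 9** (Necessity of a passivity margin). *Under Assumption 1, no tuning with leaky integrators stabilises all $\varepsilon$-admissible equilibria for every $\varepsilon>0$, even if all loads are resistors. If a tuning does so for one $\varepsilon\le\varepsilon_0$, its average weighted error at a setpoint $\hat u>0$ satisfies*
$$\frac1N\sum_kh(v_{\mathrm{Ref}}-\hat v_k)>\frac{\hat u}{\Gamma_2\psi_r(\varepsilon)} .$$

**Remark 1** (Size of the example). The unstable networks are very large, their growing modes are very slow, and we have not optimised the constants. The results limit guarantees that hold for all networks. They do not conflict with the stable ten-bus simulations in [1].

### B. Limit of Dissipativity Certificates

The design in [1, Theorem 17] assigns a quadratic supply rate to each of the five blocks. It then asks that a positive combination of these rates be negative definite in the loop signals. We call this a *dissipativity certificate* if, as in [1], both DDA stages receive the rate $y^Tx-x^Tx$ and the other blocks are dissipative with respect to their rates in the equilibrium-independent sense.

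**Proposition 10** (Square-root barrier). *For small $\varepsilon$, a dissipativity certificate for the microgrid consisting of a single cell requires $K=O(\sqrt\varepsilon)$.*

*Proof.* Storage is constant in steady state, so each rate is nonnegative on differences of steady states. Passing to the limit, the rates of the microgrid, the weighting and the PI stage are nonnegative on the graphs of $G(0)$, $W$ and $KI$, respectively.

List the actuated bus first. The only nonzero column of $WG(0)$ is the first, which we write as $(g_\alpha,g)$. The Cauchy–Schwarz inequality gives $\|g\|_2\ge\sqrt n\,g_\beta$. The unit vector $q:=(1,-g/\|g\|_2)/\sqrt2$ satisfies
$$-q^TWG(0)q=\tfrac12(\|g\|_2-g_\alpha).$$

Suppose that $K(\|g\|_2-g_\alpha)\ge2$, and set $\mu:=2/(K(\|g\|_2-g_\alpha))\le1$. The DDA rate is nonnegative on the graphs of $\mu qq^T$ and $I$. With these maps in Stages 2 and 4, the setpoint deviation $q$ reproduces itself around the loop. All five rates are then nonnegative at a nonzero loop signal, which contradicts negative definiteness. For small $\varepsilon$, we conclude that $K<2/(\sqrt n\,g_\beta-g_\alpha)=O(\sqrt\varepsilon)$. ∎

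**Remark 2** (The hypotheses in [1]). The conditions of [1, Theorems 14 and 17] involve the unactuated loads only through $0<\rho_{\mathrm L}<1$. By Corollary 9, such conditions cannot ensure topology-independent stability in the setting of Section III. The proof of [1, Theorem 14] passes from an inclusion of sectors to the pointwise inequality
$$-\rho_{\mathrm L}v^2\le(1+\nu\rho)uv-\nu u^2-\rho v^2,$$
where $\nu<0$ and $\rho$ are the DGU indices. This inequality holds for all $u$ and $v$ only if $4|\nu|\rho_{\mathrm L}\ge(1-\nu\rho)^2$.

## VII. Conclusion

In this paper, we showed that the largest static gain for which the leaky four-stage controller locally stabilises all admissible equilibria is of order $\varepsilon^{(2-\sqrt2)/4}/\ln^2(1/\varepsilon)$. Dissipativity certificates of the type in [1] can thus be improved by an unbounded factor, but the passivity margin at the unactuated buses cannot be removed. The power law stems from the two Laplacians in the integral loop of the DDA. With a single Laplacian, only a logarithmic loss remains.

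Open questions include regions of attraction, switching topologies and the smallest network that destabilises a given tuning.

## Appendix A: Proofs

### Proof of Proposition 6

*Step 1: Frequencies.* Let $\nu$ range over the closed disc $\mathcal D$ of radius $\frac12$ about $\nu_0:=\ln(3-\sqrt6)\approx-0.597$. This disc lies in the open left half-plane.

For $r=2$, set $w=w_2+(\nu+\mathrm j\vartheta)/\Lambda$, with $\vartheta\in[0,2\pi)$ chosen so that $e^{\Lambda w}=n^\theta e^\nu$. By (10),
$$\operatorname{Re}\sigma(w)=-\frac{\operatorname{Re}\nu}{\sqrt2\,\Lambda}+O(\Lambda^{-2}),\qquad A(w)\to-\frac1{32}.$$

For $r=1$, set $w=(\nu-1+\mathrm j\vartheta)/\Lambda$, with $\vartheta\in2\pi\mathbb Z$ nearest to $\sqrt\Lambda$. Then $e^{\Lambda w}=e^{\nu-1}$ and $w^2=-\Lambda^{-1}+O(\Lambda^{-3/2})$, so
$$\operatorname{Re}\sigma(w)=-\frac{\operatorname{Re}\nu}\Lambda+O(\Lambda^{-3/2}),\qquad\Lambda A(w)\to-1 .$$

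In both cases, $\operatorname{Re}\sigma(w)>0$ on $\mathcal D$ for large $n$. Moreover, (11) gives, uniformly on $\mathcal D$ as $n\to\infty$,
$$\kappa_\beta\Lambda^2A(w)e^{\Lambda w}\to-2e^\nu,\qquad\kappa_\alpha\Lambda^2\to0 .\tag{12}$$

*Step 2: Discretisation.* Fix a large $n$, so that $\sigma$ ranges over a compact subset of the open right half-plane. The matrix $S:=\operatorname{Diag}[m]^{1/2}L_0\operatorname{Diag}[m]^{-1/2}$ is symmetric, positive semidefinite and tridiagonal. Away from the two ends, its diagonal entries are $2\Delta^{-2}\cosh(\Delta/2)$ and its off-diagonal entries are $-\Delta^{-2}$.

For fixed $d$, the norm of $S$ is bounded in $J$. A fixed entry of a polynomial in $S$ agrees with that for the doubly infinite chain once $J$ is large. Approximating $f_\sigma$ uniformly by polynomials therefore gives, with $x=(b-a)\Delta$,
$$\lim_{J\to\infty}\frac{f_\sigma(L_0)_{ab}}\Delta=\frac{e^{x/2}}{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}f_\sigma(\lambda_\Delta(\xi))\,e^{\mathrm j\xi x}\,\mathrm d\xi,$$
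where $\lambda_\Delta(\xi):=2\Delta^{-2}(\cosh(\Delta/2)-\cos\Delta\xi)$.

As $d\to\infty$, we have $\lambda_\Delta(\xi)\to\frac14+\xi^2$, while $\lambda_\Delta(\xi)\ge4\xi^2/\pi^2$ on the range of integration. By dominated convergence, the right-hand side tends to $\Phi_\sigma(x)$, uniformly in $\nu\in\mathcal D$ and $|x|\le2\Lambda$. By Proposition 5, we can thus choose $d\ge n$ and then $J\ge2d$ such that
$$f_{\sigma(w)}(L_0)_{ab}=\Delta A(w)e^{wx}\big(\max\{x,0\}+O(1)\big)\tag{13}$$
for $0\le a<d$ and $0\le b<2d$, with a constant independent of $n$.

*Step 3: Determinant.* Only $d$ columns of $M_0$ are nonzero. Hence $\det(I+f_\sigma(L_0)M_0)=\det(I+B)$, where
$$B_{ab}:=e^{-w(b-a)\Delta}\big(\kappa_\alpha f_\sigma(L_0)_{ab}+\kappa_\beta f_\sigma(L_0)_{a,b+d}\big),\qquad0\le a,b<d .$$
The exponential factor is a diagonal similarity. From (13), $d\Delta=\Lambda$ and (12),
$$d\,B_{ab}=\kappa_\beta\Lambda^2A(w)e^{\Lambda w}\Big(1+\frac{b-a}d+O(\Lambda^{-1})\Big)+O(\kappa_\alpha\Lambda^2)=-2e^\nu\Big(1+\frac{b-a}d\Big)+o(1),$$
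uniformly in $a$, $b$ and $\nu$ as $n\to\infty$.

Expand $\det(I+B)$ in principal minors. By Hadamard's inequality, the minors of order $k$ sum to at most $k^{k/2}\Gamma^k/k!$ in modulus, where $\Gamma$ bounds $|dB_{ab}|$. We may therefore pass to the limit order by order. The limit is the Fredholm series of the kernel $-2e^\nu(1+y-x)$ on $[0,1]^2$. This kernel has rank two, so the terms of order three and higher vanish. Uniformly on $\mathcal D$,
$$\det(I+B)\to1-2e^\nu+\frac{4e^{2\nu}}2\int_0^1\!\!\int_0^1(y-x)^2\,\mathrm dx\,\mathrm dy=1-2e^\nu+\tfrac13e^{2\nu}.$$

The limit vanishes exactly when $e^\nu=3\pm\sqrt6$, so its only zero in $\mathcal D$ is $\nu_0$. For large $n$, Rouché's theorem shows that $\det(I+B)$ has a zero inside $\mathcal D$ and none on the boundary. By Step 1, this gives an isolated zero with $\operatorname{Re}\sigma>0$. The estimates depend on the cell only through an upper bound on $g_\alpha/g_\beta$, so $n_0$ depends only on the fixed data. ∎

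### Proof of Proposition 7

Take the chain from Proposition 6 and set $\delta:=\kappa_\beta/(Kg_\beta)\le\frac12$. We let a size parameter $Q$ tend to infinity. In this proof, constants may depend on everything except $Q$, and $X\simeq X'$ means $\|X-X'\|_2\to0$.

*Step 1: Groups.* For each $0\le a<d$, take $\lfloor\delta m_{a+d}Q/n\rfloor$ cells. Assign their actuated buses to group $a$ and their tree buses to group $a+d$.

Next, fill each group $a\in\{-J,\dots,J\}$ to the size $m_aQ+O(1)$ with the trees of further cells. The actuated buses of these further cells form one more group $*$, of size $m_*Q+O(1)$ with $m_*>0$.

Order all cells by the group of their actuated bus, and join consecutive actuated buses by lines. The electrical graph is then a tree of degree at most three.

Let $M_{ab}$ be the limit as $Q\to\infty$ of $K$ times the average of $W\tilde v$ over group $a$, when the cells are isolated and group $b$ receives a constant unit setpoint deviation. The counts above and (11) give, with $*$ listed last,
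$$M=\begin{bmatrix}M_0&M_*\\0&Kg_\alpha\end{bmatrix}$$
for some column $M_*$.

Append $*$ to level $J$ of the chain, with mass $m_*$ and an edge of weight $\mu$. From now on, $m$ includes $m_*$, and $L_\mu$ denotes the corresponding extension of $L_0$. For $\mu=0$,
$$\det(I+f_\sigma(L_\mu)M)=(1+Kg_\alpha)\det(I+f_\sigma(L_0)M_0).$$
By Hurwitz's theorem, the left-hand side retains an isolated zero with $\operatorname{Re}\sigma>0$ for a small $\mu>0$, which we now fix.

*Step 2: Communication tree.* Remove $O(\sqrt Q)$ buses from group $J$ to serve as relays. These buses are all unactuated. Wire each group as a rooted tree of depth $O(\ln Q)$, with degrees at most three and a root of degree one. For each chain edge of weight $\mu'$, join the two roots by a path of $\lceil\sqrt Q/\mu'\rceil$ links through relays. The result is a tree of degree at most three with unit weights.

Let the columns of $U$ be the indicator vectors of the groups, and set $V:=Q^{-1}\operatorname{Diag}[m]^{-1}U^T$. Then $VU\to I$, $\|U\|_2=O(Q^{1/2})$ and $\|V\|_2=O(Q^{-1/2})$.

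For an input that is constant on each group, the response of the isolated cells violates Kirchhoff's law only at the $d$ lines joining actuated buses of different groups. Since $\|\mathcal Y(0)^{-1}\|_2\le1/(\varepsilon c)$, the true response differs from it by $O(1)$ in $\ell^2$. Thus
$$KVWG(0)U\to M.\tag{14}$$

*Step 3: Slow modes.* Let $t:=Q^{3/2}$, $P:=\mathbb 1\mathbb 1^T/N$ and $P_m:=\mathbb 1m^T/(m^T\mathbb 1)$. Let $\Omega$ and $\Omega_\mu$ be the effective resistance matrices of the communication tree and the extended chain. The identity $\Omega_{kl}=\mathcal L^+_{kk}+\mathcal L^+_{ll}-2\mathcal L^+_{kl}$ [14], applied to each graph, gives
$$\mathcal L^+=-\tfrac12(I-P)\Omega(I-P),\qquad L_\mu^+=-\tfrac12(I-P_m)\Omega_\mu\operatorname{Diag}[m](I-P_m).$$
Here $(\cdot)^+$ inverts the nonzero eigenvalues and keeps the zero eigenvalue.

On a tree with unit weights, $\Omega$ is the graph distance. The entries of $\Omega/\sqrt Q$ are thus bounded. For buses in groups $a$ and $b$, they converge uniformly to $(\Omega_\mu)_{ab}$. As there are only $O(\sqrt Q)$ relays, an estimate in the Frobenius norm gives
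$$\Omega/t\simeq U\Omega_\mu\operatorname{Diag}[m]V,\qquad P\simeq UP_mV .$$
With $VU\to I$, it follows that $(\mathcal L^+/t)^k\simeq U(L_\mu^+)^kV$ for every $k\ge1$.

Now $f_\sigma(t\mathcal L)=P+\check f_\sigma(\mathcal L^+/t)$ and $f_\sigma(L_\mu)=P_m+\check f_\sigma(L_\mu^+)$. The function $\check f_\sigma(y):=f_\sigma(1/y)$ is continuous on $[0,\infty)$ with $\check f_\sigma(0)=0$. Approximating it by polynomials without a constant term yields
$$f_\sigma(t\mathcal L)\simeq Uf_\sigma(L_\mu)V,\tag{15}$$
uniformly for $\sigma$ in compact subsets of the open right half-plane. The remaining limits are uniform in the same sense.

*Step 4: Closed loop.* For $r=1$, set $s=\sigma k_{\mathrm a}^P/t$. Then $D(s)^2=(\gamma/(s+\gamma))^2f_\sigma(t\mathcal L)$.

For $r=2$, set $s=\sigma(k_{\mathrm a}^I)^2/(\gamma t^2)$. An eigenvalue $\lambda$ of $\mathcal L$ then gives the eigenvalue
$$\Big(1+\frac{(t\lambda)^2}\sigma+\frac{s+k_{\mathrm a}^P\lambda}\gamma\Big)^{-1}$$
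of $D(s)$. Dropping the last summand changes it by at most
$$\frac{|s|+k_{\mathrm a}^P\lambda}{\gamma\,\big(1+(t\lambda)^2\operatorname{Re}\sigma^{-1}\big)}=O(1/t).$$

In both cases, $D(s)^2\simeq f_\sigma(t\mathcal L)$ and $s\to0$, so that $F(s)\to K$. Moreover, $G(s)\simeq G(0)$, because $\mathcal Y^{-1}$ is uniformly bounded and the bounded degree gives $\|\mathcal Y(s)-\mathcal Y(0)\|_2=O(|s|)$. Together with (15), this yields
$$H(s)=KUf_\sigma(L_\mu)VWG(0)+\mathcal R(\sigma),$$
where $\mathcal R$ is holomorphic and $\|\mathcal R\|_2\to0$. By Sylvester's determinant identity and (14),
$$\frac{\det(I+H(s))}{\det(I+\mathcal R)}=\det\big(I+Kf_\sigma(L_\mu)VWG(0)(I+\mathcal R)^{-1}U\big)\to\det\big(I+f_\sigma(L_\mu)M\big).$$
By Step 1 and Hurwitz's theorem, $\det(I+H(s))$ has a zero with $\operatorname{Re}s>0$ for all large $Q$. By (8), this zero is a closed-loop eigenvalue. ∎

## References

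[1] A. J. Malan, P. Jané-Soneira, F. Strehle, and S. Hohmann, "Passivity-based power sharing and voltage regulation in DC microgrids with unactuated buses," arXiv:2301.13533, 2023. Journal version: *IEEE Trans. Control Syst. Technol.*, vol. 32, no. 4, pp. 1410–1425, 2024.

[2] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. 45th IEEE Conf. Decis. Control*, 2006.

[3] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and tradeoffs," *IEEE Trans. Autom. Control*, vol. 64, no. 10, 2019.

[4] P. Nahata and G. Ferrari-Trecate, "On existence of equilibria, voltage balancing, and current sharing in consensus-based DC microgrids," arXiv:2005.00068, 2020.

[5] C. Skaga, M. S. Sadabadi, and G. Bergna-Diaz, "DC microgrids with nested nonlinear distributed control: Scalable large-signal stability and voltage containment," arXiv:2602.14725, 2026.

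[6] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[7] A. J. Malan, J. Ferguson, M. Cucuzzella, J. M. A. Scherpen, and S. Hohmann, "Passivation of clustered DC microgrids with non-monotone loads," *IEEE Trans. Control Syst. Technol.*, vol. 33, no. 3, pp. 1069–1084, 2025.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] "Distributed economic dispatch in lossy DC microgrids: A determinant identity and price feedback across weakly communicating areas," arXiv:2612.42762.

[10] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, no. 4, 1995.

[11] A. Carbonaro and O. Dragičević, "Functional calculus for generators of symmetric contraction semigroups," *Duke Math. J.*, vol. 166, no. 5, 2017; arXiv:1308.1338.

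[12] E. B. Davies, B. Simon, and M. Taylor, "$L^p$ spectral theory of Kleinian groups," *J. Funct. Anal.*, vol. 78, 1988.

[13] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," arXiv:1401.6463, 2014.

[14] D. J. Klein and M. Randić, "Resistance distance," *J. Math. Chem.*, vol. 12, 1993.
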